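\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{Four Periods Identify Dynamic Discrete Choice Models with Hyperbolic Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider a finite horizon logit model with $J$ states, stationary utility and quasi-hyperbolic discounting. For a sophisticated agent, four consecutive periods of choice probabilities (five if $J=2$) generically identify the present bias factor, the standard discount factor and, up to one constant, the whole utility function. The solution is in closed form, and it needs no utility restriction, terminating action or knowledge of the horizon. For $J\ge5$, four periods also generically identify the model of a partially naive agent, including the degree of naivety. When nothing is assumed about the periods after the sample, these panel lengths are the shortest possible.
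\end{abstract}

\section{Introduction}

Dynamic discrete choice (DDC) models are used to recover preferences from sequences of decisions, and their policy conclusions depend on how the agent discounts the future. In the quasi-hyperbolic model of \citet{PP} and \citet{Laibson}, the agent in period $t$ evaluates a stream of utilities by
\[
u_t+\beta\sum_{s>t}\delta^{s-t}u_s ,
\]
where $\beta$ is the present bias factor and $\delta$ is the standard discount factor. She believes that her later selves will have present bias $\tilde\beta$ \citep{OR}. She is sophisticated if $\tilde\beta=\beta$, fully naive if $\tilde\beta=1$, and partially naive in between.

\citet[Theorem 1]{Tsubota} identifies $\beta$ and $\delta$ for a sophisticated agent from changes in conditional choice probabilities (CCPs) over time. With $J$ states, that theorem requires $3J-1$ periods, $J-1$ known equalities between utilities, and a data matrix of rank $3(J-1)$. Utility is then recovered from the agent's last period. A model with 100 states thus requires 299 periods.

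This paper improves the theorem in three ways. First, four periods suffice for every $J\ge3$, and both the utility equalities and the last period can be dropped. Second, we give a rank condition that is necessary as well as sufficient. We prove that it holds for almost every utility function, for all discount factors and horizons and for every transition rule in an explicit class (Theorem \ref{thm:soph}). Third, sophistication can be dropped. For $J\ge5$ and generic utilities and transitions, four periods identify $(\beta,\tilde\beta,\delta)$ and utility globally (Theorem \ref{thm:naive}). Three periods do not suffice in either model. For a sophisticated agent they are generically consistent with every $(\beta,\delta)\in(0,1)^2$.

The main idea is that present bias itself reveals utility. Under exponential discounting, a shift in continuation values can be offset by a shift in utility, so utility is not identified \citep{Rust,MT,AM}. A present-biased agent and her earlier selves weigh continuation values differently, and no shift in utility offsets both weights. The remainder varies over time with the CCPs, so it can be detected.

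Our work belongs to the literature on identification of time preferences. For exponential discounting, \citet{ADb} and \citet{HKS} use restrictions on utility. \citet{LL} use a finite window with an unrestricted continuation value, which is the information structure adopted here. Their identification results concern exponential discounting. The device of differencing log odds and the value recursion over time comes from \citet{AHX}, and \citet{Tsubota} applies it to hyperbolic discounting.

Besides \citet{Tsubota}, the closest paper is \citet{WWX}. It identifies the preferences of sophisticated and fully naive agents from short panels without normalizing the utility of a reference action, but it relies on a terminating action. Tsubota describes a trade-off between having such an action and having a long panel. Theorem \ref{thm:soph} shows that neither is needed. \citet{ADI} bound the size of the identified set for sophisticated agents under exclusion restrictions, and note that their approach does not readily extend to naive agents. The partially naive DDC model is due to \citet{FW}, whose identification argument from exclusion restrictions was shown to be incorrect by \citet{ADa}. In a model with unobserved types, \citet{MMT} obtain point identification for sophisticated agents and set identification for naive and partially naive ones. Like Tsubota, we take the shock distribution as known. \citet{HS} show in a stopping problem that identification can fail without this.

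Section \ref{sec:model} sets out the model, Section \ref{sec:id} states the identification results, Section \ref{sec:est} describes an estimator, and Section \ref{sec:con} concludes. Appendix A treats additional state variables, and Appendix B contains the longer proofs.

\section{Model}\label{sec:model}

In each period $t=1,\dots,\bar T$, an agent observes a state $x\in\{1,\dots,J\}$ and shocks $\varepsilon\in\R^K$, and chooses an action $i\in\{1,\dots,K\}$, where $J,K\ge2$. The three assumptions of this section are those of \citet{Tsubota}.

\begin{asm}\label{a1}
Given the current state $x$ and action $i$, the next state is drawn from row $F_i(x)$ of a time-invariant stochastic matrix $F_i$. New shocks are independent of the state and of the past.
\end{asm}

\begin{asm}\label{a2}
In every period, action $i$ yields utility $u_i(x)+\varepsilon_i$.
\end{asm}

\begin{asm}\label{a3}
The shocks are i.i.d.\ type 1 extreme value with mean zero and unit scale. The researcher knows $F=(F_1,\dots,F_K)$ and the CCPs $P_{t,i}(x)$ for $t=1,\dots,T$, where $T\le\bar T$.
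\end{asm}

Time preferences are $\theta=(\beta,\tilde\beta,\delta)$, with $0<\beta\le\tilde\beta\le1$ and $0<\delta<1$. Functions of the state are written as vectors. Products, ratios and functions of such vectors are taken state by state.

The agent expects her period $t$ self to maximize $\tilde W_{t,i}+\varepsilon_i$, where $\tilde W_{t,i}=u_i+\tilde\beta\delta F_iV_{t+1}$ and $V_{t+1}$ is the perceived long-run value function. She values that self's action at $u_i+\varepsilon_i+\delta F_iV_{t+1}$. Taking expectations gives
\begin{equation}\label{eq:V}
V_t=\log\sum_i e^{\tilde W_{t,i}}+(1-\tilde\beta)\delta\sum_i\tilde P_{t,i}\,F_iV_{t+1},
\qquad \tilde P_{t,i}=\frac{e^{\tilde W_{t,i}}}{\sum_je^{\tilde W_{t,j}}},
\end{equation}
with $V_{\bar T+1}=0$. Her actual choices follow
\begin{equation}\label{eq:P}
P_{t,i}=\frac{e^{W_{t,i}}}{\sum_je^{W_{t,j}}},\qquad W_{t,i}=u_i+\beta\delta F_iV_{t+1}.
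\end{equation}
For $\tilde\beta=\beta$ this is Tsubota's model. Otherwise the perceived CCPs $\tilde P_{t,i}$ are not observed.

The researcher does not know $\bar T$ and assumes nothing about the periods after $T$. A \emph{structure} is therefore a triple $(\theta,u,V_{T+1})$ with $V_{T+1}\in\R^J$ arbitrary. It is \emph{consistent} with the data if \eqref{eq:V} and \eqref{eq:P} reproduce the observed CCPs. A parameter is \emph{identified} if all consistent structures agree on it. For $u$, this always means agreement up to one additive constant common to all actions and states. Our positive results remain true if the researcher knows the horizon. Our negative results use the freedom in $V_{T+1}$.

A property holds \emph{generically} if it holds outside a closed set of Lebesgue measure zero. The true continuation value is never treated as a free parameter for this purpose. It is the one generated by $V_{\bar T+1}=0$.

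\section{Identification}\label{sec:id}

\subsection{The restrictions imposed by the data}

Let $\V=\{v\in\R^J:v(J)=0\}\cong\R^{J-1}$ and $\Pi v=v-v(J)\one$. Put $k=K-1$. Let $p(x)\in\R^k$ have entries $u_i(x)-u_K(x)$, and let $G(x)$ be the $k\times J$ matrix with rows $F_i(x)-F_K(x)$, for $i<K$. Stack these over states as $p$ and $G$. Note that $G\one=0$. Define
\[
a=\beta\delta,\qquad b=(1-\tilde\beta)\delta,\qquad \rho=\tilde\beta/\beta,\qquad w_t=a\,\Pi V_{t+1},\qquad y_t=Gw_t ,
\]
so that $a\rho+b=\delta$. With $S(q)=\log(1+\sum_{i<K}e^{q_i})$, let
\[
\phi_\theta(y;p)=aS(p+\rho y)+b\,\nabla S(p+\rho y)\cdot y .
\]
Let $D_t(x)$ be the vector of log odds $\log(P_{t,i}(x)/P_{t,K}(x))$, $i<K$, as in \citet{HM}. Equations \eqref{eq:P} and \eqref{eq:V} become
\begin{equation}\label{eq:rec}
D_t=p+Gw_t,\qquad w_{t-1}=\Pi\big[a u_K+\delta F_Kw_t+\phi_\theta(Gw_t;p)\big].
\end{equation}

\begin{asm}\label{a4}
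The matrix $G$ has rank $J-1$.
\end{asm}

Under this assumption $G$ is injective on $\V$. The data therefore determine $d_t=w_t-w_T$ through $Gd_t=D_t-D_T$, and only $z=w_T$ remains unknown. Write $\Delta X_t=X_t-X_{t-1}$.

\begin{lem}\label{lem:red}
Let Assumptions \ref{a1}--\ref{a4} hold. A pair $(\theta,z)$ comes from a consistent structure if and only if, with $p=D_T-Gz$ and $w_t=z+d_t$,
\begin{equation}\label{eq:diff}
\Delta d_{t-1}=\Pi\Delta\big[\delta F_Kw_t+\phi_\theta(Gw_t;p)\big],\qquad t=3,\dots,T.
\end{equation}
If $T\ge2$, the pair determines $u$ up to a constant, through $p$ and
\begin{equation}\label{eq:u}
a\,\Pi u_K=w_{T-1}-\Pi\big[\delta F_Kz+\phi_\theta(Gz;p)\big].
\end{equation}
\end{lem}

\begin{proof}
Necessity follows from \eqref{eq:rec}. Conversely, define $u$ by $p$ and \eqref{eq:u}, taking any $u_K$ if $T=1$, and set $V_{T+1}=z/a$. By \eqref{eq:diff}, the sequence $z+d_t$ satisfies the recursion in \eqref{eq:rec} for $t=T,\dots,2$. The implied log odds are $p+G(z+d_t)=D_t$.
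\end{proof}

\subsection{Sophisticated agents}

In this subsection $\tilde\beta=\beta$ is imposed on all structures. Let $m_t=-\log P_{t,K}$ and $\bar F_t=\sum_i\diag(P_{t,i})F_i$. Both are observed. Since $\rho=1$ and $\delta=a+b$,
\[
\delta F_Kw_t+\phi_\theta(Gw_t;p)=a(m_t+F_Kw_t)+b\bar F_tw_t .
\]
Hence \eqref{eq:diff} is linear in $(a,b,bz)$:
\begin{equation}\label{eq:lin}
\Delta d_{t-1}=a\,\Pi\Delta(m_t+F_Kd_t)+b\,\Pi\Delta(\bar F_td_t)+(\Pi\Delta\bar F_t)(bz).
\end{equation}
Stack these equations over $t=3,\dots,T$ as $\mathbf d=a\M_1+b\M_2+\M_3(bz)$. The observed matrix $\M=[\M_1\ \M_2\ \M_3]$ has $(T-2)(J-1)$ rows and $J+1$ columns.

\begin{prop}\label{prop:rank}
Let Assumptions \ref{a1}--\ref{a4} hold for a sophisticated agent. If $\M$ has full column rank, then
\begin{equation}\label{eq:closed}
\begin{pmatrix}a\\ b\\ bz\end{pmatrix}=(\M^\top\M)^{-1}\M^\top\mathbf d,\qquad \delta=a+b,\qquad \beta=\frac{a}{a+b}.
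\end{equation}
If $\beta<1$, then $(\beta,\delta,u)$ is identified if and only if $\M$ has full column rank.
\end{prop}

\begin{proof}
Formula \eqref{eq:closed} follows from \eqref{eq:lin}. If $\beta<1$, it gives $z$, and Lemma \ref{lem:red} gives $u$. For the converse, $(\beta,\delta,z)\mapsto(a,b,bz)$ maps $(0,1)^2\times\V$ bijectively onto an open set. A null vector of $\M$ therefore yields a second consistent triple $(\beta,\delta,z)$. Different values of $z$ give different values of $p=D_T-Gz$.
\end{proof}

It remains to show that CCPs generated by the model satisfy the rank condition. For this we use a condition on the transitions alone.

\begin{asm}\label{a5}
In each state $x$ one can choose two actions $i(x)\neq j(x)$ so that the $J\times J$ matrix with rows $F_{i(x)}(x)-F_{j(x)}(x)$ has rank $J-1$.
\end{asm}

This implies Assumption \ref{a4} and is equivalent to it for binary choice. It holds for generic $F$. It also holds if $F_1$ is nonsingular and $F_K$ has identical rows, as it does for a renewal or terminating action.

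\begin{thm}\label{thm:soph}
Let Assumptions \ref{a1}--\ref{a3} hold for a sophisticated agent. Fix any $F$ satisfying Assumption \ref{a5}, any $\beta$ and $\delta$, and any $\bar T\ge T$. For generic $u\in\R^{JK}$ the following statements hold.
\begin{enumerate}
\item[(a)] If $J\ge3$ and $T\ge4$, or if $J=2$ and $T\ge5$, then $\M$ has full column rank. Thus $\beta$ and $\delta$ are identified, and so is $u$ if $\beta<1$.
\item[(b)] If $T\le3$, every pair of discount factors in $(0,1)^2$ is consistent with the data. If $J=2$, $T=4$ and $\beta<1$, a continuum of pairs is consistent with the data.
\end{enumerate}
\end{thm}

Sometimes $z$ is known. It is zero if $T$ is known to be the last period. It is also known if $J-1$ entries of $p$ are known to vanish and the corresponding rows of $G$ are independent. This is Assumption 4 of \citet{Tsubota}, with each utility equality taken within a state. Such knowledge saves one period.

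\begin{prop}\label{prop:known}
Let Assumptions \ref{a1}--\ref{a4} hold for a sophisticated agent, and let $z$ be known. Then $(\beta,\delta,u)$ is identified if the two vectors $\M_1$ and $\M_2+\M_3z$ are linearly independent. For $J\ge3$ and $T\ge3$, they are independent for every $\beta$, $\delta$, $\bar T$ and $p$, and generic $(u_K,F)$.
\end{prop}

\begin{rem}\normalfont
With equalities within states, Proposition \ref{prop:known} contains Tsubota's theorem. The second and third block rows of his matrix $\mathbf A$ list the entries of $\M_2+\M_3z$ and of $\mathbf d$. If $\mathbf A$ has full row rank, these two vectors are independent, and \eqref{eq:lin} then gives our condition. Tsubota also allows equalities across states, and compares utilities across states, by equating $\log(P_{t,i}(x_1)/P_{t,j}(x_2))$ with $W_{t,i}(x_1)-W_{t,j}(x_2)$. For $x_1\ne x_2$ this omits the two logit denominators, so we do not use that step. Theorem \ref{thm:soph} identifies utility differences across states without it.
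\end{rem}

\begin{rem}\normalfont
The condition $\beta<1$ is needed for $u$. If $\beta=1$, adding a vector $v$ to every $V_t$ and $v-\delta F_iv$ to every $u_i$ leaves the CCPs unchanged. This is the transformation of \citet{Ng}. If $\beta<1$, preserving choices requires subtracting $\beta\delta F_iv$ from $u_i$, which leaves the term $(1-\beta)\delta\bar F_tv$ in the value recursion. The last term of \eqref{eq:lin} records its change over time.
\end{rem}

\subsection{Partially naive agents}

Now let $\tilde\beta$ be unknown. The perceived log odds are $\rho D_t+(1-\rho)p$, so \eqref{eq:diff} is a transcendental system. With four periods it has $2(J-1)$ equations in the $J+2$ unknowns $(\theta,z)$. Equations outnumber unknowns exactly when $J\ge5$. The next theorem gives global identification throughout this range.

\begin{thm}\label{thm:naive}
Let Assumptions \ref{a1}--\ref{a3} hold with $J\ge5$. Fix any $\theta$ and any $\bar T\ge T$. For generic $(u,F)$ the following statements hold.
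\begin{enumerate}
\item[(a)] If $T\ge4$, then $(\beta,\tilde\beta,\delta)$ is identified, and so is $u$ if $\beta<1$.
\item[(b)] If $T\le3$, then $(\beta,\tilde\beta,\delta)$ is not identified.
\end{enumerate}
\end{thm}

The true $\theta$ is arbitrary. Four periods therefore distinguish exponential, sophisticated, partially naive and fully naive agents from one another. The proof shows that the primitives that any given false parameter can imitate form a set of high codimension, so that the union of these sets is still negligible.

\section{Estimation}\label{sec:est}

Suppose that $N$ independent and identically distributed sophisticated agents are observed, and that every state has positive probability in every period. Replace the CCPs and transitions by sample frequencies, compute $\hat d_t\in\V$ by regressing $\hat D_t-\hat D_T$ on $\hat G$, and apply \eqref{eq:closed} and \eqref{eq:u}. No dynamic program has to be solved.

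Under Assumption \ref{a4} and full column rank of $\M$, the estimator $(\hat\beta,\hat\delta)$ is a smooth function of the frequencies near their limits. By the delta method it is $\sqrt N$-consistent and asymptotically normal. If $\beta<1$, the same holds for $\hat u$ once one utility level is fixed. These statements do not guarantee precision in small samples. Recovering $z$ requires division by $(1-\beta)\delta$, and $\M$ is close to zero when the CCPs change little.

\section{Conclusion}\label{sec:con}

With stationary utility and logit shocks, four periods generically identify present bias, long-run patience and utility when there are at least three states. With at least five states they also identify naivety. Utility restrictions, terminating actions and the last period are not needed, and three periods are not enough. We have not determined the shortest panel for partially naive agents when $J\le4$, or extended Theorem \ref{thm:naive} from generic transitions to all those satisfying Assumption \ref{a5}.

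\section*{Appendix A. Additional State Variables}

Suppose the state has a second component that evolves independently of choices, with an $L\times L$ transition matrix $\Omega$. The transitions are then $F_i\otimes\Omega$, and Assumption \ref{a4} fails for the enlarged state. The closed form survives under the weaker condition
\begin{equation}\label{eq:inv}
F_K(\ker G)\subseteq\ker G ,
\end{equation}
which \citet{LL} use for their first-order recurrence under exponential discounting.

To see this, let $\V$ be a complement of $\ker G$ and let $\Pi$ be the projection onto $\V$ along $\ker G$. Then $G\Pi=G$ and $\Pi F_K\Pi=\Pi F_K$, so \eqref{eq:rec} still holds, and $G$ is injective on $\V$. The proofs of Lemma \ref{lem:red} and Proposition \ref{prop:rank} apply unchanged. Utility is now determined up to adding the same element of $\ker G$ to every $u_i$.

If the original transitions satisfy Assumption \ref{a4}, the enlarged ones satisfy \eqref{eq:inv}, because the enlarged kernel is $\one\otimes\R^L+\R^J\otimes\ker\Omega$. In contrast to Theorem 2 of \citet{Tsubota}, the CCPs may depend on the additional variable. We make no genericity claim here, but the rank of $\M$ can be checked in the data.

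\section*{Appendix B. Proofs}

\subsection*{Preliminaries}

The vectors $w_t$ are real analytic in $(u,F)$. This remains true when the $F_i$ range over all real matrices with unit row sums. A nonzero analytic function on a connected open set has a closed zero set of measure zero. To prove that an analytic matrix generically has full rank, it therefore suffices to find one point where it does.

We find such points through the following expansion. Given $p$ and $v\in\V$, set $u_K=\epsilon v/a-S(p)$, and define
\[
Q=\nabla S(p),\qquad \bar F(x)=F_K(x)+Q(x)^\top G(x),\qquad A=\delta\,\Pi\bar F:\V\to\V .
\]
We have $\phi_\theta(0;p)=aS(p)$ and $\nabla_y\phi_\theta(0;p)=(a\rho+b)Q=\delta Q$. Since $w_{\bar T}=0$, backward induction in \eqref{eq:rec} gives
\begin{equation}\label{eq:exp}
w_t=\epsilon\dot w_t+O(\epsilon^2),\qquad \dot w_t=\sum_{0\le j<\bar T-t}A^jv,\qquad \dot w_{t-1}-\dot w_t=A^{\bar T-t}v .
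\end{equation}
The ratio $w_t/\epsilon$ is analytic in $(\epsilon,p,F,v)$, including at $\epsilon=0$. Write $\dot y_t=G\dot w_t$. The quantities $A$, $\dot w_t$ and $\nabla^2S(p)=\diag(Q)-QQ^\top$ are polynomials in $(Q,v)$, and $Q$ ranges over an open set. To show that a polynomial in these quantities is nonzero for some $(p,v)$, we may therefore evaluate it at any real $Q$.

Under Assumption \ref{a5}, relabel the actions in each state so that $F_1-F_K$ has rank $J-1$. When $K=2$, write $\sigma=Q(1-Q)$, and let $\pi\ne0$ satisfy $\pi^\top G=0$. For $R\in\R^J$ with no zero entry,
\begin{equation}\label{eq:star}
\pi^\top(1/R)\ne0\quad\Longrightarrow\quad \Pi\diag(R)G\text{ is invertible on }\V .
\end{equation}
Indeed, a null vector $\zeta$ satisfies $G\zeta=c/R$ for a scalar $c$. Multiplying by $\pi^\top$ gives $c=0$, so $\zeta=0$. If $Q=\tau R$ and $\tau\to\infty$, then $A/\tau\to\delta\Pi\diag(R)G$. Hence $A$ is invertible for generic $Q$.

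\begin{lem}\label{lem:three}
Under Assumption \ref{a5} and $\bar T\ge3$, there is $(p,v)$ for which the map $\mathcal L\zeta=\Pi\big[(\nabla^2S(p)(\dot y_2-\dot y_3))\cdot G\zeta\big]$ is invertible on $\V$.
\end{lem}

\begin{proof}
Setting $Q_i=0$ for $1<i<K$ reduces the claim to $K=2$. Choose $v_0\in\V$ so that $r=Gv_0$ is nonzero at every nonzero row of $G$. For $A$ invertible, take $v=A^{3-\bar T}v_0$. Then $\mathcal L=\Pi\diag(\sigma r)G$. At a zero row of $G$ we may replace $r(x)$ by $1$ without changing $\mathcal L$. Now \eqref{eq:star} applies with $R=\sigma r$ for generic $Q$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:soph}}

\emph{Part (b).} For $T\le2$, Lemma \ref{lem:red} imposes no restriction. By \eqref{eq:exp}, $\epsilon^{-1}\Pi\Delta\bar F_3\to-\mathcal L$, so $\Pi\Delta\bar F_3$ is invertible on $\V$ for generic $u$. If $T=3$, equation \eqref{eq:lin} can then be solved for $z$ given any $a,b>0$. If $J=2$ and $T=4$, then $\M$ is $2\times3$ and $\M_3\neq0$. It therefore has a null vector that changes $(a,b)$, and all small multiples of this vector give consistent structures.

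\medskip\noindent
\emph{Part (a).} It suffices to take $T=4$ for $J\ge3$ and $T=5$ for $J=2$. Let
\[
e_t=\sum_iP_{t,i}(u_i-\log P_{t,i})=u_K+m_t+F_Kw_t-\bar F_tw_t .
\]
Column operations show that $\M$ has full column rank if and only if the system
\begin{equation}\label{eq:hom}
\Pi\Delta\big[\alpha e_t+\bar F_t(\gamma w_t+\zeta)\big]=0,\qquad t=3,\dots,T,
\end{equation}
has only the zero solution $(\alpha,\gamma,\zeta)\in\R^2\times\V$. This property does not depend on the labels of actions or on the reference state.

If $u_i\to-\infty$ for $1<i<K$, backward induction shows that the coefficients of \eqref{eq:hom} converge to those of the binary model with actions $1$ and $K$. Full rank is an open condition, so we may assume $K=2$. Write $P_t=P_{t,1}$ and $n=\bar T-4$. In each of three cases we find one $u$ with full rank.

\medskip\noindent
\emph{Case 1: $J\ge3$ and $G$ has no zero row.} We have
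\[
e_t-u_K=S(p+y_t)-S'(p+y_t)y_t=S(p)-\tfrac12\epsilon^2\sigma\dot y_t^2+O(\epsilon^3).
\]
Divide the $\alpha$ column of \eqref{eq:hom} by $-\epsilon^2/2$ and the other columns by $\epsilon$. As $\epsilon\to0$ the system converges to
\begin{equation}\label{eq:lim}
\Pi\Delta\big[\alpha\sigma\dot y_t^2+\gamma\bar F\dot w_t+\sigma\dot y_t\,G\zeta\big]=0,\qquad t=3,4 .
\end{equation}
It suffices to find real $(Q,v)$ for which \eqref{eq:lim} has full rank.

Fix $v_0\in\V$ such that $r_0=Gv_0$ has no zero entry. For $q\in\R^J$ put $R=q/r_0$, $r_1=\delta Gq$ and $\mu=r_1/r_0$. We claim that $\one$, $\mu$ and $q^2\mu^2$ are independent for generic $q$. Since $G$ has rank at least two and no zero row, there is a $q$ with distinct entries for which $\mu$ is nonconstant and has no zero entry. Adding $\lambda\one$ to $q$ does not change $\mu$. If $(q+\lambda\one)^2\mu^2$ were in the span of $\one$ and $\mu$ for all $\lambda$, then $\mu^2$ and $q\mu^2$ would be too. The first inclusion forces $\mu$ to take at most two values, so two states share a value of $\mu$. The second then forces them to share a value of $q$, a contradiction. This proves the claim.

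Fix a generic $q$, so that the claim and the hypothesis of \eqref{eq:star} both hold. Put $Q=\tau R$ and $v=A^{-n}v_0$, and let $\tau\to\infty$. Then $A^{-1}=O(1/\tau)$, and \eqref{eq:exp} gives
\[
\dot y_4=O(1/\tau),\qquad \dot y_3-\dot y_4=r_0,\qquad \dot y_2-\dot y_3=\tau r_1+O(1),\qquad \sigma=-\tau^2R^2+O(\tau),
\]
\[
\bar F(\dot w_3-\dot w_4)=\tau Rr_0+O(1),\qquad \bar F(\dot w_2-\dot w_3)=\tau^2Rr_1+O(\tau).
\]
Divide the $t=3$ equations of \eqref{eq:lim} by $\tau$. Divide the $\alpha$, $\gamma$ and $\zeta$ columns by $-\tau^3$, $\tau$ and $-\tau^2$, respectively. With $\chi=\gamma R+R^2G\zeta$, the limiting system says that
\[
\chi r_0=c_0\one,\qquad \chi r_1+\alpha R^2r_1^2=c_1\one
\]
for some scalars $c_0,c_1$. Thus $c_0\mu+\alpha q^2\mu^2=c_1\one$, and the claim gives $\alpha=0$ and $\chi=0$. Then $G\zeta=-\gamma/R$. Multiplying by $\pi^\top$ gives $\gamma=0$, and so $\zeta=0$. Hence \eqref{eq:lim} has full rank for large $\tau$.

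\medskip\noindent
\emph{Case 2: $J\ge3$ and $G$ has a zero row.} Take that state to be $J$. The rows $G(x)$, $x<J$, are independent linear forms on $\V$. Let $C=\Pi F_K$. For $x<J$, system \eqref{eq:hom} says that
\begin{equation}\label{eq:state}
\alpha e_t(x)+\gamma\big[C(x)w_t+P_t(x)y_t(x)\big]+P_t(x)G(x)\zeta
\end{equation}
is the same for $t=2,3,4$.

Put $v_0=A^nv$ and $v_1=Av_0$. The map from $(Q(1),\dots,Q(J-1),v)$ to $(v_0,v_1)\in\V^2$ has a rational inverse, with
\[
Q(x)=\frac{v_1(x)/\delta-C(x)v_0}{G(x)v_0}.
\]
We may therefore compare rational functions in the coordinates $(v_0,v_1)$. Generically $G(x)v_0$, $G(x)v_1$ and $G(x)(v_0+v_1)$ are nonzero, so $P_2(x),P_3(x),P_4(x)$ are distinct for small $\epsilon\neq0$.

Take the second divided difference of \eqref{eq:state} with these three probabilities as nodes. The last term drops out, leaving $\alpha E_x+\gamma\Gamma_x=0$, where $E_x$ and $\Gamma_x$ are the divided differences of $e_t(x)$ and of the bracket. As a function of $P=P_t(x)$, the quantity $e_t(x)$ has second derivative $-1/(P(1-P))$. Thus $E_x\to-1/(2\sigma(x))$. It suffices to show that $\Gamma_1/E_1\ne\Gamma_2/E_2$. This gives $\alpha=\gamma=0$, and then \eqref{eq:state} gives $G\zeta=0$.

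By \eqref{eq:exp},
\[
\epsilon\,\frac{\Gamma_x}{E_x}\ \longrightarrow\ \ell_x=\frac{-2}{\sigma(x)\,G(x)(v_0+v_1)}\left[\frac{C(x)v_1}{G(x)v_1}-\frac{C(x)v_0}{G(x)v_0}\right].
\]
Call $x$ \emph{proportional} if $C(x)=\mu_xG(x)$ on $\V$ for a scalar $\mu_x$. In that case $\ell_x\equiv0$. Otherwise $\ell_x$ has a pole along the hyperplane $G(x)v_1=0$.

If exactly one of states 1 and 2 is proportional, then $\ell_1\not\equiv\ell_2$. Suppose neither is. Then $Q(2)$ is nonconstant on the hyperplane $G(1)v_1=0$, as one sees by setting $v_1=0$. No denominator of $\ell_2$ vanishes identically on that hyperplane, so again $\ell_1\not\equiv\ell_2$. If both are proportional, the bracket in \eqref{eq:state} equals $(\mu_x+P)(\log\frac{P}{1-P}-p(x))$ for $x=1,2$. Differentiating twice gives
\[
\frac{\Gamma_x}{E_x}\ \longrightarrow\ -\frac{(1+2\mu_x)Q(x)-\mu_x}{Q(x)(1-Q(x))}.
\]
This is a nonconstant function of $Q(x)$ alone, so the two limits differ for generic $Q$.

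\medskip\noindent
\emph{Case 3: $J=2$.} Here $w_t$ and $\zeta$ are scalars. Let $\Lambda(w)=\Pi[F_Kw+S(p+Gw)]$. System \eqref{eq:hom} says that
\[
\alpha(\Lambda-w\Lambda')+\gamma w\Lambda'+\zeta\Lambda'
\]
takes the same value at $w_2,\dots,w_5$. For generic $p$ we have $0<|A|<1$, so these four points are distinct for $v\ne0$ and small $\epsilon\neq0$. Take divided differences of orders one to three and let $\epsilon\to0$. With $\lambda_j=\Lambda^{(j)}(0)$, column operations show that it suffices for
\[
\det\begin{pmatrix}\lambda_1&0&\lambda_2\\ \lambda_2&\lambda_2&\lambda_3\\ \lambda_3&2\lambda_3&\lambda_4\end{pmatrix}
=\lambda_1(\lambda_2\lambda_4-2\lambda_3^2)+\lambda_2^2\lambda_3
\]
to be a nonzero polynomial in $Q$. Label the states so that the scalar $g=G(1)|_\V$ is nonzero, let $C=\Pi F_K|_\V$, and set $Q(2)=0$. With $Q$ and $\sigma$ evaluated at state 1,
\[
\lambda_1=C+gQ,\quad\lambda_2=g^2\sigma,\quad\lambda_3=g^3\sigma(1-2Q),\quad\lambda_4=g^4\sigma(1-6\sigma).
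\]
The determinant equals $g^6\sigma^2[C(2\sigma-1)-gQ^2]$, which is not identically zero. \qed

\subsection*{Proof of Proposition \ref{prop:known}}

The first claim follows from \eqref{eq:lin} and Lemma \ref{lem:red}. For the second, it suffices to make $\Pi\Delta e_3$ and $\Pi\Delta(\bar F_3w_3)$ independent. Given $p$, the map $F\mapsto(\bar F,G)$ is an affine bijection, so $A$ and $G|_\V$ can be chosen freely. Take $A=I$ and $v\ne0$, so that $\dot w_t=(\bar T-t)v$. After rescaling, the two vectors converge as $\epsilon\to0$ to $\Pi[(Gv)\cdot\nabla^2S(p)Gv]$ and $v$. Since $\nabla^2S(p)$ is positive definite, the expression in brackets can be any nonnegative vector. Since $\dim\V\ge2$, some $G$ makes the limits independent. \qed

\subsection*{Two lemmas for Theorem \ref{thm:naive}}

Primes denote a candidate structure. Under Assumption \ref{a4}, a consistent candidate has $w_t'=w_t+\zeta$ and $p'=p-G\zeta$ for some $\zeta\in\V$. For $y,p,g\in\R^k$ define
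\[
h(y;p,g)=\phi_{\theta'}(y+g;p-g)-\phi_\theta(y;p).
\]
By Lemma \ref{lem:red}, the pair $(\theta',\zeta)$ is consistent with the data if and only if
\begin{equation}\label{eq:alt}
\Pi\Delta\big[(\delta'-\delta)F_Kw_t+h(y_t;p,G\zeta)\big]=0,\qquad t=3,\dots,T.
\end{equation}
From now on we allow any $\theta'\in(0,\infty)^3$.

\begin{lem}\label{lem:h}
Fix $p,g\in\R^k$ and suppose $\delta'=\delta$.
\begin{enumerate}
\item[(i)] If $\rho'\ne\rho$, then $h(\cdot;p,g)$ is nonconstant on every line in $\R^k$.
\item[(ii)] If $h(\cdot;p,g)$ is constant, then $\theta'=\theta$. If also $\beta<1$, then $g=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Consider the line $y^0+\tau v$ with $v\neq0$. Let $\bar v$ be the largest of $0,v_1,\dots,v_k$, and let $\kappa>0$ be its distance from the next largest distinct value. Keeping the two leading groups of exponentials gives, as $\tau\to\infty$,
\[
\phi_\theta(y^0+\tau v;p)=\delta\bar v\tau+C_0+C_1e^{-\rho\kappa\tau}\big[a+b(C_2-\kappa\tau)+o(1)\big]
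\]
with constants $C_0$, $C_2$ and $C_1>0$. Since $a>0$, the distance from the affine asymptote decays at exponential rate exactly $\rho\kappa$. For $\phi_{\theta'}(y^0+g+\tau v;p-g)$ the rate is $\rho'\kappa$. Two functions that differ by a constant have the same rate.

(ii) By (i), $\rho'=\rho$. Fix $i$ and send the other coordinates of $y$ to $-\infty$. Put $\omega=e^{p_i}$ and $\omega'=\omega e^{(\rho-1)g_i}$. For $y_i$ sufficiently negative, the limit of $h$ is
\[
\sum_{j\ge1}(-1)^{j-1}e^{j\rho y_i}\Big[(\omega')^j\Big(\frac{a'}j+b'(y_i+g_i)\Big)-\omega^j\Big(\frac aj+by_i\Big)\Big].
\]
This is constant and tends to zero as $y_i\to-\infty$. Every bracket must vanish identically, because the first nonzero one would dominate. Hence, for all $j\ge1$,
\[
b'(\omega')^j=b\omega^j,\qquad (a'+jb'g_i)(\omega')^j=a\omega^j .
\]
The first identity gives $b'=b$, and also $\omega'=\omega$ if $b\ne0$. From $a'\rho+b'=a\rho+b$ we get $a'=a$, so $\theta'=\theta$. If $b\ne0$, the second identity gives $g_i=0$. If $b=0$, it gives $(\rho-1)g_i=0$, where $\rho=1/\beta$.
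\end{proof}

Let $n=\bar T-4\ge0$. Form the $(J-1)\times(J-1)$ matrix $B$ whose first columns are $w_2,w_3,w_4$ and whose remaining columns are the last unit vectors of $\V$. If $n=0$, then $w_4=0$, and we omit it and use one more unit vector. Put
\[
Y=GB,\qquad f=\big(\Pi F_K(w_2-w_3),\ \Pi F_K(w_3-w_4)\big)\in\V^2 .
\]
The next lemma lets us treat $(p,Y,f)$ as freely varying, although these quantities come from solving the model.

\begin{lem}\label{lem:sub}
Let $J\ge5$. For generic $(u,F)$, the matrix $B$ is nonsingular and the map $(u,F)\mapsto(p,Y,f)$ has surjective derivative.
\end{lem}

\begin{proof}
It suffices to find one such point. Use the expansion \eqref{eq:exp}, with $(p,\bar F,G,v)$ as free variables. Divide $f$ and the $w_t$ columns of $B$ by $\epsilon$. As $\epsilon\to0$, the map converges with its derivatives to $(p,G\dot B,\dot f)$, where $\dot B$ depends only on $(A,v)$. By the definition of $\bar F$, the vector $\dot f$ equals $\delta^{-1}(A^{n+2}v,A^{n+1}v)$ minus a smooth function of $(p,G\dot B)$. It is therefore enough to consider
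\[
(p,A,v,G)\mapsto\big(p,\ G\dot B,\ A^{n+2}v,\ A^{n+1}v\big).
\]
Take $v=(1,\dots,1)\in\R^{J-1}$ and $A=\diag(\lambda_j)$ with $\lambda_j>0$. The $j$th entry of $\dot w_t$ is $\sum_{l<\bar T-t}\lambda_j^l$. For the columns used in $\dot B$, these are nonzero polynomials of distinct degrees. Hence the $\lambda_j$ can be chosen to make $\dot B$ nonsingular.

The map $(\lambda_j,v_j)\mapsto(\lambda_j^{n+2}v_j,\lambda_j^{n+1}v_j)$ has nonzero Jacobian, so $(A,v)$ moves the last two outputs in all directions. Changing $G$ moves $G\dot B$ in all directions and leaves the other outputs fixed. The derivative is therefore surjective, and it remains so for small $\epsilon\ne0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:naive}}

\emph{Part (b).} For $T\le2$, use Lemma \ref{lem:red}. Let $T=3$. If $\beta=1$, the proof of Theorem \ref{thm:soph}(b) applies, since the determinant used there is analytic in $(u,F)$. If $\beta<1$, the derivative of \eqref{eq:alt} in $\zeta$ at $(\theta,0)$ is $\zeta\mapsto\Pi[(\psi(y_3)-\psi(y_2))\cdot G\zeta]$, where
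\[
\psi(y)=(\delta-a)\nabla S(p+\rho y)+b(\rho-1)\nabla^2S(p+\rho y)\,y .
\]
Divided by $\epsilon$, this derivative converges under \eqref{eq:exp} to $-[(\delta-a)\rho+b(\rho-1)]\mathcal L$. The bracket is positive, so by Lemma \ref{lem:three} the derivative is generically invertible. By the implicit function theorem, every $\theta'$ near $\theta$ is consistent with the data.

\medskip\noindent
\emph{Part (a).} We count dimensions, in the spirit of \citet{Sontag}. All sets and maps below are definable in the real field with exponentiation, which is o-minimal \citep{Wilkie}. We use the following facts \citep[Chapters 3, 4 and 7]{vdD}.
\begin{enumerate}
\item[(D1)] A definable set is a finite union of definable $C^1$ manifolds. Its dimension is the largest of their dimensions and equals that of its closure. A definable subset of such a manifold has full dimension if and only if it has nonempty relative interior.
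\item[(D2)] For a definable map, the points whose fibers have dimension $d$ form a definable set. If that set has dimension $m$, its preimage has dimension $m+d$.
\end{enumerate}
Call a definable set \emph{small} if it has positive codimension. Level sets of nonconstant definable analytic functions on a Euclidean space are small. By (D2), the union of an $m$-dimensional definable family of sets, each of codimension greater than $m$, is small.

We may take $T=4$, and Assumption \ref{a4} holds generically. Write $\zeta=Bs$, so that $G\zeta=Ys$. Then \eqref{eq:alt} involves only $(p,Y,f)$ and $(\theta',s)$. Call $(\theta',s)$ \emph{false} if $\theta'\ne\theta$, or if $\beta<1$ and $s\ne0$. We show that the set of $(p,Y,f)$ for which \eqref{eq:alt} has a false solution is small. Its closure then has measure zero, and by Lemma \ref{lem:sub} so does the preimage of that closure in $(u,F)$. Lemma \ref{lem:red} then gives the theorem.

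\medskip\noindent
\emph{Step 1: candidates with $\delta'\ne\delta$.} For fixed $(\theta',s)$, equation \eqref{eq:alt} determines $f$ from $(p,Y)$. It therefore defines a set of codimension $2J-2$. The candidates form a family of dimension $J+2<2J-2$, so the union is small.

\medskip\noindent
\emph{Step 2: separating the states.} From now on $\delta'=\delta$, and $\theta'$ is indexed by $(\rho',\tilde\beta')\in(0,\infty)^2$. Let $\xi=(p(x),Y(x))$ denote the coordinates of one state. They range over a Euclidean space $\Xi$, and $(p,Y)$ ranges over $\Xi^J$. We drop the argument $x$. The first columns of $Y$ are $y_2,y_3,y_4$, and we write $s_2,s_3,s_4$ for their coefficients in $g=Ys$. If $n=0$, set $y_4=0$ and $s_4=0$. Define $H=(H_2,H_3):\Xi\to\R^2$ by
\[
H_t(\xi)=h(y_t;p,g)-h(y_4;p,g).
\]
Equation \eqref{eq:alt} says that $H$ takes a common value $c=(c_2,c_3)$ in all $J$ states.

Call $\xi$ \emph{regular} if $h(\cdot;p,g)$ is nonconstant. By Lemma \ref{lem:h}(ii), every false candidate has regular points. For such a candidate $H$ is nonconstant. If $s_2=0$, vary $y_2$ from a regular point. If $s_2\ne0$, vary $y_3$ and adjust $y_2$ to keep $g$ fixed. Every level set of $H$ is therefore small.

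If some state is not regular, then $\theta'=\theta$ and $c=0$. These candidates form a family of dimension $J-1$, and each confines $(p,Y)$ to a set of codimension at least $J$. Their union is small.

We may thus assume that all states lie in
\[
Z=Z(\theta',s,c)=\{\xi\in\Xi:\ \xi\text{ is regular and }H(\xi)=c\}.
\]
The triples $(\theta',s,c)$ form a family of dimension $J+3<2J$. Those for which $Z$ has codimension at least two therefore contribute a small set.

This covers every $s$ with a nonzero coefficient on a column of $Y$ other than $y_2,y_3,y_4$. Indeed, $g$ can replace that column as a coordinate. With the other coordinates fixed, each of $y_2$ and $y_3$ is then confined to a level set of the nonconstant function $h$.

It remains to treat false candidates for which $g=s_2y_2+s_3y_3+s_4y_4$ and $Z$ has codimension one. Index them by $\eta=(\rho',\tilde\beta',s_2,s_3,s_4)$.

\medskip\noindent
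\emph{Step 3: candidates with $(\rho'-\rho)s_2s_3s_4=0$.} These lie in four convex sets of dimension four, one for each vanishing factor. If $n=0$, only the set $s_4=0$ is needed. Let $\mathcal C$ be one of these sets. It contains a point with $s=0$ and $\theta'\ne\theta$. There $h$ is nonconstant, so some $2\times2$ minor of $\partial H/\partial(y_2,y_3)$ is nonzero at some $\xi_0$. This minor at $\xi_0$ is analytic in $\eta\in\mathcal C$, so its zero set $\mathcal C_0$ has dimension at most three.

Fix a false $\eta\in\mathcal C$. The sets $Z$ for different $c$ are disjoint. By (D2), the values $c$ for which $Z$ has codimension one form a set of dimension at most one. If that dimension is one, the union of these sets $Z$ has nonempty interior, and $H$ maps this interior into a set of dimension one. All $2\times2$ minors of the derivative of $H$ then vanish on an open set, hence everywhere, so $\eta\in\mathcal C_0$.

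The relevant pairs $(\eta,c)$ therefore form a family of dimension at most $\max\{3+1,\,4+0\}=4$. Each confines $(p,Y)$ to $Z^J$, which has codimension $J\ge5$. The union is small.

\medskip\noindent
\emph{Step 4: candidates with $(\rho'-\rho)s_2s_3s_4\neq0$.} Suppose first that $K=2$. Ignore the relation $g=Ys$, and treat the $J$ scalars $g(x)$ as free parameters. Together with $(\rho',\tilde\beta',c)$ they form a family of dimension $J+4$. For fixed parameters and fixed $(p,y_4)$, each of the $2J$ scalars $y_2(x),y_3(x)$ is confined to a level set of a nonconstant analytic function. Since $J+4<2J$, the union is small.

Now suppose that $K\ge3$, so $k\ge2$. We show that $Z$ cannot have codimension one. Use $g$ as a coordinate in place of
\begin{equation}\label{eq:y2}
y_2=(g-s_3y_3-s_4y_4)/s_2 .
\end{equation}
If $Z$ has codimension one, then by (D2) there is $(p,g)$ for which the solutions $(y_3,y_4)$ form a set of dimension at least $2k-1$. Fix this $(p,g)$, and let $L_\lambda=\{y:h(y;p,g)=\lambda\}$. Each $L_\lambda$ has dimension at most $k-1$.

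By (D2) again, for some $\lambda$ the solutions with $h(y_4;p,g)=\lambda$ form a set of dimension at least $2k-2$. This set lies in $L_{\lambda+c_3}\times L_\lambda$. By (D1), it contains a product $U_3\times U_4$ of connected $C^1$ hypersurfaces of $\R^k$.

The map \eqref{eq:y2} sends $U_3\times U_4$ into $L_{\lambda+c_2}$, which has empty interior. Its derivative on $U_3\times U_4$ is therefore nowhere surjective. Since $s_3s_4\ne0$, every tangent hyperplane of $U_3$ is parallel to every tangent hyperplane of $U_4$. Thus $U_3$ has a constant normal direction and is an open subset of a hyperplane. As $k\ge2$, it contains a line segment. The analytic function $h$ is constant on this segment, and hence on the whole line. This contradicts Lemma \ref{lem:h}(i).

Steps 1--4 cover all false candidates. \qed

\end{document}
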